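\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=27mm]{geometry}
\usepackage[colorlinks]{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\pinf}{{+\infty}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\proj}{proj}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
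\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Strong Convergence of Block Updates Does Not Depend\\
on the Order of Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The block-update method of Combettes and Glaudin solves composite
fixed point problems by evaluating a few averaged operators at each
step and reusing stored values of the others. Its strong convergence
is known under compactness or contraction assumptions. We prove that,
for any order in which every operator is activated infinitely often,
it converges strongly from every initialization if and only if the
iteration that uses all the operators does. This follows from a
dichotomy for strongly connected networks of averaged operators, run
with unbounded activation gaps and unbounded order-preserving delays.
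Either every orbit of every schedule is relatively compact, or there
is an open set of initializations from which no schedule produces a
strong cluster point. A single autonomous differential equation
decides which case occurs. The proof compares the iterates with the
solutions of this equation along a random walk that runs backward
through the computation. We give applications to cyclic and
barycentric methods, projections onto subspaces, and operator
splitting.
\end{abstract}

\section{Introduction}

We work in a real Hilbert space $\HH$, whose scalar product, norm,
and identity operator are written $\scal{\cdot}{\cdot}$, $\|\cdot\|$,
and $\Id$. Given $\alpha\in\left]0,1\right[$, an operator is
$\alpha$-averaged when it has the form $(1-\alpha)\Id+\alpha R$ with
$R\colon\HH\to\HH$ nonexpansive \cite{BBR}. Fixed point problems
built from such operators by compositions and convex combinations fit
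the following model, in which each intermediate value is an unknown.

\begin{problem}
\label{prob:1}
Let $I$ be a nonempty finite set, let $P=(p_{ij})_{i,j\in I}$ be an
irreducible row-stochastic matrix, let $\alpha\in\left]0,1\right[$,
and let $(T_i)_{i\in I}$ be $\alpha$-averaged operators on $\HH$.
Find $(z_i)_{i\in I}\in\HH^I$ such that
\begin{equation}
(\forall i\in I)\quad z_i=T_i\bigg(\sum_{j\in I}p_{ij}z_j\bigg).
\end{equation}
We assume throughout that a solution exists.
\end{problem}

No common fixed point is required. When $P$ is a cyclic permutation,
the solutions are the cycles of a composition
$T_m\circ\cdots\circ T_1$. When the operators are proximity
operators, they are the network equilibria of \cite{Cene}. The
instance that motivates this paper is
\begin{equation}
\label{e:star}
I=\{0,\ldots,m\}\quad\text{and}\quad
(\forall i\in\{1,\ldots,m\})\quad p_{0i}=\omega_i,\quad p_{i0}=1,
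\end{equation}
where the weights $\omega_i$ are strictly positive and sum to $1$. It
amounts to finding a fixed point of
$T=T_0\circ\sum_{i=1}^m\omega_iT_i$. For this purpose, Combettes and
Glaudin \cite{CG} start from $x_0$ and $(t_{i,-1})_{1\leq i\leq m}$,
select blocks $I_n\subset\{1,\ldots,m\}$, and iterate
\begin{equation}
\label{e:cg}
(\forall n\in\NN)\quad
t_{i,n}=
\begin{cases}
T_ix_n,&\text{if}\;\;i\in I_n;\\
t_{i,n-1},&\text{if}\;\;i\notin I_n,
\end{cases}
\qquad
x_{n+1}=T_0\bigg(\sum_{i=1}^m\omega_it_{i,n}\bigg).
\end{equation}
They prove weak convergence when the gaps between the activations of
each operator are bounded, and strong convergence when, in addition,
one of the operators is demicompact or a Banach contraction
\cite[Corollary~3.4]{CG}.

Some hypothesis is needed for strong convergence, since it can fail
for the full iteration $x_{n+1}=Tx_n$ \cite{BMR,BT,GL,Hund}. However,
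the full iteration often converges strongly for reasons unrelated to
compactness, such as linearity or oddness \cite{BBR,Halp}. Can this
property be lost, or gained, by passing to block updates? For methods
that store nothing, the order of activation matters a great deal.
Cyclic products of projectors onto closed vector subspaces converge
strongly \cite{Halp}, whereas products of three such projectors taken
in a suitable order do not \cite{KP}.

We show that the order plays no role in \eqref{e:cg}, and that this
is a general feature of methods that reuse stored values. To this
end, we study the iteration
\begin{equation}
\label{e:alg}
(\forall n\in\NN)(\forall i\in I)\quad
x_{i,n+1}=
\begin{cases}
T_i\Big(\sum_{j\in I}p_{ij}x_{j,\ell_{ij}(n)}\Big),
&\text{if}\;\;i\in I_n;\\
x_{i,n},&\text{if}\;\;i\notin I_n,
\end{cases}
\end{equation}
which allows for delays as well as for block updates.

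\begin{definition}
\label{d:1}
A \emph{schedule} consists of subsets $(I_n)_{n\in\NN}$ of $I$ such
that each index lies in infinitely many of them, and of nondecreasing
unbounded maps $\ell_{ij}\colon\NN\to\NN$ such that
$\ell_{ij}(n)\leq n$. It is \emph{consensual} if, whenever real
numbers $(\xi_{i,n})$ obey \eqref{e:alg} with $T_i=\Id$ for all $i$
and all sufficiently large $n$, the sequences
$(\xi_{i,n})_{n\in\NN}$ converge to a common limit.
\end{definition}

Thus, neither the gaps nor the delays are bounded. The monotonicity
of $\ell_{ij}$ says that a value is never replaced by an older one.
Our main result, Theorem~\ref{t:1}, states that exactly one of the
following holds.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item
For every schedule and every initialization, the orbit of
\eqref{e:alg} is relatively compact. It converges strongly to a
solution if the schedule is consensual.
\item
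There is a nonempty open set of initializations from which, for every
schedule, no component of the orbit has a strong cluster point.
\end{itemize}
The first case occurs precisely when all the solutions of the
differential equation \eqref{e:ode}, which does not involve the
schedule, converge strongly. The schedules that arise from
\eqref{e:cg} are always consensual. Hence every theorem asserting the
strong convergence of all the sequences $(T^nx)_{n\in\NN}$ carries
over to \eqref{e:cg}, in any order of activation, and so does every
counterexample.

Iteration \eqref{e:alg} belongs to the totally asynchronous model of
\cite{BeTs,CM}, whose classical convergence theory rests on
contraction or order properties. In Euclidean spaces, unbounded
delays are treated in \cite{MIM} for a variant of \eqref{e:cg}
applied to convex problems with a unique minimizer, and in \cite{Wu}
for networks with strongly convex costs; the distinction between weak
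and strong convergence does not arise there. The idea of transferring
asymptotic properties between a discrete method and a semigroup comes
from \cite{MK,Pass}; see also \cite{AP,Gule,PS}. The discrete methods
considered in that line of work have no memory and typically use
square-summable step sizes. In \cite{BCC}, cyclic compositions are
related to the flow of the average of the operators as a relaxation
parameter tends to $0$. In \eqref{e:alg} there is no small parameter,
and the stored values need not approach one another. Random walks
were used in \cite{CSV} to bound the residuals of averaged
iterations. Here we use one to show that each operator automatically
receives a fixed share of the effective time, however irregularly it
is activated.

Section~\ref{sec:2} constructs this effective time and the random
walk. The comparison with the differential equation and the main
theorem are proved in Section~\ref{sec:3}. Section~\ref{sec:4}
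contains applications.

\medskip
\noindent
{\bfseries Notation.}
We follow \cite{BC}. The distance function and the projector of a
nonempty closed convex set $Z$ are $d_Z$ and $\proj_Z$. We set
$\xi^\pm=\max\{\pm\xi,0\}$, and $\|\cdot\|_2$ is the norm of
$L^2(\RR)$. The stationary distribution of $P$ is $(\pi_i)_{i\in I}$;
its entries are strictly positive. The letter $C$ denotes constants
that depend only on $P$ and $\alpha$ and may change from line to
line. In particular, they do not depend on the schedule.

\section{Clocks and backward walks}
\label{sec:2}

Fix a schedule. For every $i\in I$, fix an integer
$N_i\geq\min\{n\mid i\in I_n\}$ and set
\begin{equation}
(\forall j\in I)(\forall n\geq N_i)\quad
\lambda_{ij}(n)=\ell_{ij}\big(\max\{k\leq n\mid i\in I_k\}\big).
\end{equation}
These maps are nondecreasing and unbounded, and
$\lambda_{ij}(n)\leq n$. We call $v=(i,n)\in I\times\NN$ a
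\emph{vertex} with label $i$, and we write $v\to\infty$ for
$n\to\pinf$. The vertex is \emph{initial} if $n\leq N_i$. Otherwise,
its \emph{parents} are the vertices $v^j=(j,\lambda_{ij}(n-1))$,
$j\in I$, and \eqref{e:alg} yields
\begin{equation}
\label{e:rec}
x_v=T_i\bigg(\sum_{j\in I}p_{ij}x_{v^j}\bigg).
\end{equation}

\begin{definition}
The \emph{clock} of the schedule is defined recursively, at
$v=(i,n)$, by
\begin{equation}
\label{e:clock}
h(v)=
\begin{cases}
(n-N_i)/(N_i+1),&\text{if $v$ is initial};\\
1+\sum_{j\in I}p_{ij}h(v^j),&\text{otherwise}.
\end{cases}
\end{equation}
\end{definition}

By induction, $h>-1$. Hence $h(v)\leq 0$ if and only if $v$ is
initial.

\begin{lemma}
\label{l:clock}
There exists $B\geq 1$, depending only on $P$, such that the
following hold:
\begin{enumerate}
\item
\label{l:clocki}
For every $i\in I$, $(h(i,n))_{n\in\NN}$ is nondecreasing and tends
to $\pinf$.
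\item
\label{l:clockii}
If $n'\leq n$, then $h(j,n')\leq h(i,n)+B$ for all $i$ and $j$ in
$I$.
\item
\label{l:clockiii}
If $v$ is a noninitial vertex with label $i$ and $p_{ij}>0$, then
$|h(v)-h(v^j)|\leq B$.
\item
\label{l:clockiv}
If $(x_v)$ satisfies \eqref{e:rec} at all noninitial vertices, there
exists $L>0$ such that
$\|x_{i,n}-x_{i,n'}\|\leq L|h(i,n)-h(i,n')|$ for all $i$, $n$, and
$n'$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:clocki}: We have $h(i,n)<h(i,n+1)$ for $n\leq N_i$, while, for
$n>N_i$,
\begin{equation}
\label{e:inc}
h(i,n+1)-h(i,n)=\sum_{j\in I}p_{ij}
\big(h(j,\lambda_{ij}(n))-h(j,\lambda_{ij}(n-1))\big).
\end{equation}
Monotonicity follows by induction on $n$. By \eqref{e:clock},
$\zeta=\min_i\lim_nh(i,n)$ satisfies $\zeta\geq 1+\zeta$, so
$\zeta=\pinf$.

\ref{l:clockii}: Fix $n$. By \ref{l:clocki} and the bound $h>-1$, we
have $h(j,n)\leq 1+\sum_kp_{jk}h(k,n)$ for every $j$. Thus, if
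$(i_s)_{s\in\NN}$ is a Markov chain with transition matrix $P$
started at $j$, then $(h(i_s,n)+s)_{s\in\NN}$ is a submartingale with
bounded increments. Stopping it when the chain reaches $i$ gives
$h(j,n')\leq h(j,n)\leq h(i,n)+B_0$, where $B_0$ is the largest
expected hitting time of the chain. We take
$B=(1+B_0)/\min\{p_{ij}\mid p_{ij}>0\}$.

\ref{l:clockiii}: The numbers $h(v)-h(v^j)+B_0$ are nonnegative, and
their mean with weights $(p_{ij})_{j\in I}$ is $1+B_0$.

\ref{l:clockiv}: Choose $L>0$ such that
$\|x_{i,n+1}-x_{i,n}\|\leq L(h(i,n+1)-h(i,n))$ at the finitely many
pairs $(i,n)$ with $n\leq N_i$. For $n>N_i$, nonexpansiveness gives
\begin{equation}
\|x_{i,n+1}-x_{i,n}\|\leq\sum_{j\in I}p_{ij}
\|x_{j,\lambda_{ij}(n)}-x_{j,\lambda_{ij}(n-1)}\|.
\end{equation}
In view of \eqref{e:inc}, the inequality extends to all $n$ by
induction. Summing it yields the claim.
\end{proof}

We now trace the computation of a vertex $v$ backward. Let
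$(i_s)_{s\in\NN}$ be a Markov chain with transition matrix $P$
started at the label of $v$, with law $\PP_v$, expectation $\EE_v$,
and natural filtration $(\FF_s)_{s\in\NN}$. The \emph{backward walk}
is given by $v_0=v$ and $v_{s+1}=(v_s)^{i_{s+1}}$, until an initial
vertex is reached. This takes at most $n$ steps if $v=(i,n)$. Hence,
for every level $\beta\geq 0$,
\begin{equation}
\tau(\beta)=\min\{s\in\NN\mid h(v_s)\leq\beta\}
\end{equation}
is a bounded stopping time. Suppose that $h(v)>\beta$, write
$\tau=\tau(\beta)$, and set
\begin{equation}
\theta_s=h(v_s)-\beta\quad\text{if}\;\;s\leq\tau,\qquad
\theta_s=\theta_\tau-(s-\tau)\quad\text{if}\;\;s>\tau.
\end{equation}
Then $\theta_s>0$ if and only if $s<\tau$, and $\theta_\tau\geq-B$.
By \eqref{e:clock} and Lemma~\ref{l:clock}\ref{l:clockiii},
\begin{equation}
\label{e:mart}
(\theta_s+s)_{s\in\NN}\;\text{is a martingale and}\;\;
(\forall s\in\NN)\;\;|\theta_{s+1}-\theta_s|\leq B.
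\end{equation}
Once a label $k\in I$ has been fixed, we write
\begin{equation}
\label{e:next}
s'=\min\{r>s\mid i_r=k\}\quad\text{and}\quad q_s=s'-s.
\end{equation}
Since $I$ is finite and $P$ is irreducible, there exists
$\kappa\in\left]0,1\right[$, depending only on $P$, such that
\begin{equation}
\label{e:tail}
(\forall q\geq 1)\quad\PP_v(q_s=q\mid\FF_s)\leq C\kappa^q.
\end{equation}
The same bound holds with the stopping time $\tau$ in place of $s$.

\begin{lemma}
\label{l:walk}
Suppose that $h(v)>\beta\geq 0$ and fix $k\in I$. Then the following
hold:
\begin{enumerate}
\item
\label{l:walki}
On the event $\{s<\tau,\;i_s=k\}$, we have $\theta_{s'}\leq\theta_s$
and $\EE_v(\theta_s-\theta_{s'}\mid\FF_s)=1/\pi_k$.
\item
\label{l:walkii}
Let $0\leq\gamma\in L^2(\RR)$ and set
$\Gamma_s=\int_{\theta_s-Bq_s}^{\theta_s+Bq_s}\gamma(t)dt$. Then
$\EE_v\sum_{s\in\NN}q_s^2\Gamma_s^2\leq C\|\gamma\|_2^2$.
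\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:walki}: If $s'\leq\tau$, the inequality follows from
Lemma~\ref{l:clock}\ref{l:clocki}. Otherwise,
$\theta_{s'}\leq 0<\theta_s$. By \eqref{e:mart} and optional
stopping, the conditional expectation equals $\EE_v(q_s\mid\FF_s)$.
This is the mean return time to $k$, which is $1/\pi_k$ by Kac's
formula \cite[Theorem~1.7.7]{Norr}.

\ref{l:walkii}: We first bound the time spent by $(\theta_s)$ in an
interval $[c,c+l]$. Let $\sigma$ be the first entrance time and let
$\sigma^*$ be the first subsequent time $s$ at which $\theta_s<c-B$.
By Lemma~\ref{l:clock}\ref{l:clockii}, $\theta_r\leq\theta_s+B$
whenever $r\geq s$. Hence all the visits take place at times in
$\left[\sigma,\sigma^*\right[$. For every $r\in\NN$, \eqref{e:mart}
gives
\begin{equation}
\EE_v\big(\min\{\sigma^*,r\}-\min\{\sigma,r\}\big)
=\EE_v\big(\theta_{\min\{\sigma,r\}}-\theta_{\min\{\sigma^*,r\}}\big)
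\leq l+2B.
\end{equation}
The expected number of visits is therefore at most $l+2B$. Using
\eqref{e:tail} and the Cauchy--Schwarz inequality, we obtain
\begin{align}
\EE_v\sum_{s\in\NN}q_s^2\Gamma_s^2
&\leq C\sum_{q\geq 1}\kappa^qq^3\int_\RR\gamma(t)^2\,
\EE_v\operatorname{card}\{s\mid|\theta_s-t|\leq Bq\}\,dt\nonumber\\
&\leq C\sum_{q\geq 1}\kappa^qq^4\|\gamma\|_2^2,
\end{align}
and the last series converges.
\end{proof}

Lemma~\ref{l:walk}\ref{l:walki} is the reason why the schedule does
not matter. Along each path of the walk, the visits to the label $k$
cut the clock axis into nonoverlapping intervals, one for each
application of $T_k$, and the mean length of these intervals is
always $1/\pi_k$.

\section{Solving Problem~\ref{prob:1} with arbitrary schedules}
\label{sec:3}

Fix a solution $(z_i)_{i\in I}$ to Problem~\ref{prob:1} and set
\begin{equation}
\label{e:S}
(\forall i\in I)\quad
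S_i\colon x\mapsto T_i\bigg(x+\sum_{j\in I}p_{ij}z_j\bigg)-z_i,
\quad\text{and}\quad Z=\bigcap_{i\in I}\Fix S_i.
\end{equation}
The operators $S_i$ are $\alpha$-averaged, and $Z$ is a closed convex
set containing $0$. The vectors $x_{i,n}-z_i$ obey \eqref{e:alg} with
$S_i$ in place of $T_i$. For $a\in\HH$, let
$u_a\colon\left[0,\pinf\right[\to\HH$ be the solution of the
Lipschitzian equation
\begin{equation}
\label{e:ode}
u'(t)=\sum_{i\in I}\pi_i\big(S_iu(t)-u(t)\big),\qquad u(0)=a.
\end{equation}
Set $\gamma_a(t)=\max_{i\in I}\|u_a(t)-S_iu_a(t)\|$ for $t\geq 0$,
$\gamma_a(t)=0$ for $t<0$, and
\begin{equation}
\eta_a(t)=\sum_{q\geq 1}\kappa^q\int_{t-Bq}^{t+Bq}\gamma_a(r)dr.
\end{equation}
We shall use the following consequence of
\cite[Proposition~4.35]{BC}: if $y=\sum_jp_{ij}y_j$, then
\begin{equation}
\label{e:en}
\|S_iy\|^2+\frac{1-\alpha}{\alpha}\|y-S_iy\|^2
+\sum_{j\in I}p_{ij}\|y_j-y\|^2\leq\sum_{j\in I}p_{ij}\|y_j\|^2.
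\end{equation}

\begin{lemma}
\label{l:flow}
Let $a\in\HH$. Then the following hold:
\begin{enumerate}
\item
\label{l:flowi}
The solutions to Problem~\ref{prob:1} are the families
$(z_i+c)_{i\in I}$ with $c\in Z$.
\item
\label{l:flowii}
For every $c\in Z$, $\|u_a(\cdot)-c\|$ is nonincreasing. Moreover,
$\|\gamma_a\|_2\leq C\|a\|$ and $\eta_a\leq C\|\gamma_a\|_2$.
\item
\label{l:flowiii}
As $t\to\pinf$, $\gamma_a(t)\to 0$, $\eta_a(t)\to 0$, and $u_a(t)$
converges weakly to a point in $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:flowi}: These families are clearly solutions. Conversely, let
$(z_i+y_i)_{i\in I}$ be a solution. Multiply \eqref{e:en} by $\pi_i$
and sum over $i$. The first term cancels with the right-hand side, so
the other two terms vanish. Hence $y_i=y_j\in\Fix S_i$ whenever
$p_{ij}>0$, and we conclude by irreducibility.

\ref{l:flowii}: For $c\in Z$, the inequality $\|S_ix-c\|\leq\|x-c\|$
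reads $\|x-S_ix\|^2\leq 2\scal{x-S_ix}{x-c}$. Hence the derivative of
$\|u_a-c\|^2$ is at most $-\gamma_a^2\min_i\pi_i$. This gives the
first two claims. The third follows from the Cauchy--Schwarz
inequality.

\ref{l:flowiii}: On $\left[0,\pinf\right[$, $\gamma_a$ is
Lipschitzian and square-integrable, so it tends to $0$. So does
$\eta_a$, by dominated convergence. The weak sequential cluster
points of $u_a(t)$ lie in $Z$ by \cite[Corollary~4.28]{BC}, and weak
convergence follows from \ref{l:flowii} and Opial's lemma
\cite[Lemma~2.47]{BC}.
\end{proof}

The next result compares the iterates with the trajectories of
\eqref{e:ode}. Its first estimate is useful when the iterates lose
little norm, and the second when the trajectory does. The positive
part in the first estimate will allow us to choose the trajectory
according to the endpoint of the walk. This is what makes it possible
to handle stored values that remain far apart.

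\begin{proposition}
\label{p:1}
Let $\rho>0$ and let $(x_v)$ be a family in the closed ball of center
$0$ and radius $\rho$ which satisfies \eqref{e:rec}, with $S_i$ in
place of $T_i$, at all noninitial vertices. Let $\|a\|\leq\rho$, let
$v$ be a vertex, let $0\leq\beta<h(v)$, and set $\tau=\tau(\beta)$,
\begin{equation}
\label{e:D}
\En(v,\beta)=\EE_v\|x_{v_\tau}\|^2-\|x_v\|^2,\quad\text{and}\quad
D=\|x_v-u_a(h(v)-\beta)\|^2-\|x_{v_\tau}-a\|^2.
\end{equation}
Then $\En(v,\beta)\geq 0$ and the following hold:
\begin{enumerate}
\item
\label{p:1i}
$\EE_vD^+\leq C\rho\big(\sqrt{\En(v,\beta)}+\eta_a(h(v)-\beta)\big)$.
\item
\label{p:1ii}
$\EE_vD\leq C\rho\big(\|\gamma_a\|_2+\gamma_a(0)\big)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\EE=\EE_v$, $\En=\En(v,\beta)$, $u=u_a$, and
$\gamma=\gamma_a$. For $k\in I$ and $t\geq 0$, set
$g_k(t)=u(t)-S_ku(t)$. For $t<0$, set $u(t)=a$ and $g_k(t)=0$. Then
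$\|u\|\leq\rho$, $\|g_k\|\leq\gamma$, and $u'=-\sum_k\pi_kg_k$ on
$\RR\smallsetminus\{0\}$. Put $X_s=x_{v_{\min\{s,\tau\}}}$ and, for
$s<\tau$,
\begin{equation}
Y_s=\EE(X_{s+1}\mid\FF_s)\quad\text{and}\quad
e_s=\|X_s-Y_s\|+\|Y_s-X_{s+1}\|.
\end{equation}
Then $X_s=S_{i_s}Y_s$ for $s<\tau$. Summing \eqref{e:en} along the
walk shows that $\En\geq 0$ and
\begin{equation}
\label{e:1}
\EE\sum_{s<\tau}e_s^2\leq C\En.
\end{equation}
For $s<\tau$, consider the affine function
\begin{equation}
\Lambda_s\colon w\mapsto\|Y_s-w\|^2-\|X_s-w\|^2
=\scal{Y_s-X_s}{Y_s+X_s-2w}.
\end{equation}
It is $\FF_s$-measurable and $2e_s$-Lipschitzian, and
$|\Lambda_s(w)|\leq 4\rho\|X_s-Y_s\|$ when $\|w\|\leq\rho$. Expanding
the inequality $\|X_s-S_{i_s}w\|^2\leq\|Y_s-w\|^2$ yields
\begin{equation}
\label{e:2}
(\forall w\in\HH)\quad 2\scal{w-S_{i_s}w}{X_s-w}\leq\Lambda_s(w).
\end{equation}

\emph{Step 1: Telescoping.}
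Since $u(\theta_\tau)=a$, we have
$D=\sum_{s<\tau}(\|X_s-u(\theta_s)\|^2
-\|X_{s+1}-u(\theta_{s+1})\|^2)$. For $s<\tau$,
\begin{equation}
\|X_s-u(\theta_s)\|^2-\|X_{s+1}-u(\theta_s)\|^2\leq
-\Lambda_s(u(\theta_s))+2\scal{Y_s-X_{s+1}}{Y_s-u(\theta_s)}
\end{equation}
and, with oriented integrals,
\begin{equation}
\|X_{s+1}-u(\theta_s)\|^2-\|X_{s+1}-u(\theta_{s+1})\|^2
=2\sum_{k\in I}\pi_k\int_{\theta_{s+1}}^{\theta_s}
\scal{g_k}{X_{s+1}-u}.
\end{equation}
Therefore
\begin{equation}
\label{e:3}
D\leq M+\sum_{k\in I}\bigg(\pi_k\Sigma_k
-\sum_{s<\tau,\;i_s=k}\Lambda_s(u(\theta_s))\bigg),
\end{equation}
where
\begin{equation}
M=2\sum_{s<\tau}\scal{Y_s-X_{s+1}}{Y_s-u(\theta_s)}
\quad\text{and}\quad
\Sigma_k=2\sum_{r\in\NN}\int_{\theta_{r+1}}^{\theta_r}
\scal{g_k}{X_{r+1}-u}.
\end{equation}
Note that the terms of $\Sigma_k$ with $r\geq\tau$ vanish.

\emph{Step 2: Regrouping by visits to a label.}
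Fix $k\in I$, and define $s'$, $q_s$, and $\Gamma_s$ as in
\eqref{e:next} and Lemma~\ref{l:walk}\ref{l:walkii}. Partition $\NN$
into the blocks $\{s,\ldots,s'-1\}$, where $s=0$ or $i_s=k$. On each
block, summation by parts gives
\begin{equation}
\label{e:4}
\sum_{r=s}^{s'-1}\int_{\theta_{r+1}}^{\theta_r}\scal{g_k}{X_{r+1}-u}
=\int_{\theta_{s'}}^{\theta_s}\scal{g_k}{X_s-u}
+\sum_{r=s}^{s'-1}\int_{\theta_{s'}}^{\theta_r}
\scal{g_k}{X_{r+1}-X_r}.
\end{equation}
Since $r'=s'$ within the block, the last sums contribute altogether
at most $2\sum_{r<\tau}e_r\Gamma_r$ to $\Sigma_k$. The first term on
the right of \eqref{e:4} vanishes if $s\geq\tau$. If $s=0$ and
$i_0\neq k$, it contributes at most $4\rho\Gamma_0$.

There remain the blocks with $s<\tau$ and $i_s=k$, for which
$\theta_{s'}\leq\theta_s$ by Lemma~\ref{l:walk}\ref{l:walki}. Let
$t\in[\theta_{s'},\theta_s]$. If $t\geq 0$, then \eqref{e:2} gives
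$2\scal{g_k(t)}{X_s-u(t)}\leq\Lambda_s(u(t))$. If $t<0$, the
left-hand side is $0$, while \eqref{e:2} and the bound on
$|\Lambda_s|$ give
$\Lambda_s(u(t))=\Lambda_s(a)\geq-4\rho\min\{e_s,\gamma(0)\}$. In
both cases, $\Lambda_s(u(t))\leq\Lambda_s(u(\theta_s))+2e_s\Gamma_s$.
Hence
\begin{equation}
2\int_{\theta_{s'}}^{\theta_s}\scal{g_k}{X_s-u}
\leq(\theta_s-\theta_{s'})\Lambda_s(u(\theta_s))+2Bq_se_s\Gamma_s
+4\rho\,\theta_{s'}^-\min\{e_s,\gamma(0)\}.
\end{equation}
The last term vanishes unless $s<\tau\leq s'$. This happens for at
most one block, and then $\theta_{s'}^-\leq B+q_\tau$. Inserting
these bounds into \eqref{e:3}, we arrive at the pathwise inequality
\begin{equation}
\label{e:5}
D\leq M+\sum_{k\in I}(M_k+\pi_kR_k),
\end{equation}
where
\begin{align}
M_k&=\sum_{s<\tau,\;i_s=k}
\big(\pi_k(\theta_s-\theta_{s'})-1\big)\Lambda_s(u(\theta_s)),\\
R_k&=4B\sum_{s<\tau}q_se_s\Gamma_s
+4\rho(B+q_\tau)\min\Big\{\max_{s<\tau}e_s,\gamma(0)\Big\}
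+4\rho\Gamma_0.
\end{align}

\emph{Step 3: Taking expectations.}
The terms of $M$ are martingale differences. Thus $\EE M=0$ and, by
\eqref{e:1}, $\EE M^2\leq C\rho^2\En$. Next, let $\mu_s$ be the term
of index $s$ in $M_k$, taken to be $0$ outside
$\{s<\tau,\;i_s=k\}$. Lemma~\ref{l:walk}\ref{l:walki} gives
$\EE(\mu_s\mid\FF_s)=0$. If $s<r$, then $\mu_s1_{\{i_r=k\}}$ is
$\FF_r$-measurable, because $i_r=k$ forces $s'\leq r$. Hence
$\EE(\mu_s\mu_r)=0$. Finally, \eqref{e:mart} and \eqref{e:tail} yield
$\EE(\mu_s^2\mid\FF_s)\leq C\rho^2\|X_s-Y_s\|^2$ on $\{s<\tau\}$.
Altogether,
\begin{equation}
\label{e:6}
\EE M=\EE M_k=0\quad\text{and}\quad
\EE|M|+\EE|M_k|\leq C\rho\sqrt{\En}.
\end{equation}
On the other hand, the Cauchy--Schwarz inequality, \eqref{e:1},
\eqref{e:tail}, and Lemma~\ref{l:walk}\ref{l:walkii} imply that
\begin{equation}
\label{e:7}
\EE R_k\leq C\sqrt{\En}\,\|\gamma\|_2
+C\rho\min\big\{\sqrt{\En},\gamma(0)\big\}+C\rho\,\eta_a(\theta_0).
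\end{equation}
Since $\|\gamma\|_2\leq C\rho$, \ref{p:1i} follows from
\eqref{e:5}, \eqref{e:6}, and \eqref{e:7}. For \ref{p:1ii}, take
expectations in \eqref{e:5} and use \eqref{e:6}, \eqref{e:7},
$\En\leq\rho^2$, and $\eta_a\leq C\|\gamma\|_2$.
\end{proof}

\begin{theorem}
\label{t:1}
Consider iteration \eqref{e:alg} in the setting of
Problem~\ref{prob:1}, with the notation \eqref{e:S}. Then the
following hold:
\begin{enumerate}
\item
\label{t:1i}
Suppose that every solution of \eqref{e:ode} converges strongly.
Then, for every schedule, every initialization, and every $i\in I$,
$d_Z(x_{i,n}-z_i)\to 0$ and $\{x_{i,n}\}_{n\in\NN}$ is relatively
compact.
\item
\label{t:1ii}
Suppose that some solution of \eqref{e:ode} does not converge
strongly. Then there exist $\varepsilon>0$ and a nonempty open set
$U\subset\HH^I$ such that, for every schedule and every
$(x_{i,0})_{i\in I}\in U$,
\begin{equation}
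(\forall i\in I)(\forall y\in\HH)\quad
\liminf_{n\to\pinf}\|x_{i,n}-y\|\geq\varepsilon.
\end{equation}
\item
\label{t:1iii}
Suppose that the schedule is consensual. Then, for every
initialization, $(x_{i,n})_{i\in I}$ converges weakly to a solution
to Problem~\ref{prob:1}. The convergence is strong for every
initialization if and only if every solution of \eqref{e:ode}
converges strongly.
\end{enumerate}
\end{theorem}
\begin{proof}
After a translation, we assume that $z_i=0$ and $T_i=S_i$ for every
$i\in I$. In this proof, $C$ is a fixed constant for which
Proposition~\ref{p:1} holds.

We begin with observations common to \ref{t:1i} and \ref{t:1iii}.
Let $\rho>0$ bound the norms $\|x_v\|$ at the initial vertices, and
hence at all vertices. For a vertex $v$ and $\beta\geq 0$, write
$W_\beta=v_{\tau(\beta)}$ and
$\varphi_v(\beta)=\EE_v\|x_{W_\beta}\|^2$. The functions
$\|\cdot\|^2$ and $d_Z^2$ are convex and are not increased by the
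operators $S_i$, so they define submartingales along the backward
walk. Hence $\varphi_v$ is nonincreasing and
\begin{equation}
\label{e:sub}
d_Z^2(x_v)\leq\EE_vd_Z^2(x_{W_\beta}).
\end{equation}
If $\beta+B<\beta'<h(v)$, then
$\beta<\beta'-B\leq h(W_{\beta'})\leq\beta'$. The strong Markov
property gives
$\EE_v\En(W_{\beta'},\beta)=\varphi_v(\beta)-\varphi_v(\beta')$, and
therefore
\begin{equation}
\label{e:mk}
\EE_v\sqrt{\En(W_{\beta'},\beta)}
\leq\sqrt{\varphi_v(\beta)-\varphi_v(\beta')}.
\end{equation}
Now fix $\delta>0$. By Lemma~\ref{l:clock}\ref{l:clockiv}, for every
$\beta\geq 0$, the set $\{x_w\mid\beta-B\leq h(w)\leq\beta\}$
contains a $\delta$-net $F_\beta$ with at most
$K=(1+LB/\delta)\operatorname{card}I$ points. It is essential that
$K$ does not depend on $\beta$. If $h(w)>\beta$, we have
\begin{equation}
\label{e:net}
\sum_{a\in F_\beta}\PP_w\big(\|x_{W_\beta}-a\|\leq\delta\big)\geq 1.
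\end{equation}
Whenever the term of index $a$ in this sum is at least $1/(2K)$,
Proposition~\ref{p:1}\ref{p:1i} yields
\begin{equation}
\label{e:key}
\|x_w-u_a(h(w)-\beta)\|^2\leq\delta^2
+2KC\rho\big(\sqrt{\En(w,\beta)}+\eta_a(h(w)-\beta)\big).
\end{equation}

\ref{t:1i}: Set $\Delta=\limsup_{v\to\infty}d_Z(x_v)$ and take
vertices $w_n\to\infty$ such that $d_Z(x_{w_n})\to\Delta$. By a
diagonal extraction, we may assume that
$\varphi_{w_n}(\beta)\to\varphi(\beta)$ for every $\beta\in\NN$. The
function $\varphi$ is nonincreasing and nonnegative. Fix
$\beta\in\NN$. By \eqref{e:net}, every vertex $w$ with $h(w)>\beta$
satisfies \eqref{e:key} for some $a\in F_\beta$. Hence
\begin{equation}
d_Z^2(x_w)\leq 2\delta^2+4KC\rho\sqrt{\En(w,\beta)}
+\chi_\beta(h(w)-\beta),
\end{equation}
where $\chi_\beta(t)=\max_{a\in F_\beta}\sup_{r\geq t}
\big(4KC\rho\,\eta_a(r)+2d_Z^2(u_a(r))\big)$. By the hypothesis and
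Lemma~\ref{l:flow}\ref{l:flowiii}, $\chi_\beta(t)\downarrow 0$ as
$t\to\pinf$. Let $\beta'>\beta+B$ be an integer. We apply the last
inequality with $w=W_{\beta'}$ under $\PP_{w_n}$, use \eqref{e:sub}
and \eqref{e:mk}, and let $n\to\pinf$. This gives
\begin{equation}
\Delta^2\leq 2\delta^2+4KC\rho\sqrt{\varphi(\beta)-\inf\varphi}
+\chi_\beta(\beta'-B-\beta).
\end{equation}
Letting successively $\beta'\to\pinf$, $\beta\to\pinf$, and
$\delta\downarrow 0$, we obtain $\Delta=0$.

To prove compactness, let $\varepsilon>0$. Choose $N'$ such that
$d_Z(x_{i,n})\leq\varepsilon$ for all $i$ and all $n\geq N'$, and
then $N\geq N'$ such that $\min_{i,j}\ell_{ij}(N)\geq N'$. Set
$y_{i,n}=\proj_Zx_{i,n}$ for $n\leq N$, and continue this family by
\eqref{e:alg}. Since $Z$ is convex and the operators act on it as the
identity, all the points $y_{i,n}$ lie in the convex hull of a finite
subset of $Z$. By nonexpansiveness and induction,
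$\|x_{i,n}-y_{i,n}\|\leq\varepsilon$ for all $i$ and all $n\geq N'$.
Thus $\{x_{i,n}\}_{n\in\NN}$ is totally bounded.

\ref{t:1ii}: Let $u$ be a solution of \eqref{e:ode} that does not
converge strongly, and let $c\in Z$ be its weak limit. Then
$\|u(t)-c\|\downarrow d$ for some $d>0$, and hence
\begin{equation}
\label{e:far}
(\forall y\in\HH)\quad\|u(t)-y\|^2\to d^2+\|c-y\|^2\geq d^2.
\end{equation}
Set $\rho=\|u(0)\|$. By Lemma~\ref{l:flow}, we can choose $t^*$ so
large that $a=u(t^*)$ satisfies
$C\rho(\|\gamma_a\|_2+\gamma_a(0))\leq d^2/16$. This choice does not
depend on the schedule. Now take any schedule, let $N_i$ be the first
activation time of $i$, and run \eqref{e:alg} from $(a)_{i\in I}$.
Then $x_v=a$ at all initial vertices. Thus,
Proposition~\ref{p:1}\ref{p:1ii} with $\beta=0$ shows that
$\|x_v-u(t^*+h(v))\|\leq d/4$ at all the other vertices. Let $U$ be
the set of initializations whose components are all at distance less
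than $d/4$ from $a$. By nonexpansiveness, an orbit started in $U$
stays componentwise within $d/4$ of the preceding one. Since
$h(v)\to\pinf$, \eqref{e:far} gives the claim with $\varepsilon=d/2$.

\ref{t:1iii}: For every $\beta\geq 0$ and every $f\colon\HH\to\RR$,
the function $v\mapsto\EE_vf(x_{W_\beta})$ satisfies \eqref{e:rec}
with $T_i=\Id$ whenever $h(v)>\beta$. It therefore obeys the scalar
recursion of Definition~\ref{d:1} for large $n$, and has a limit as
$v\to\infty$. In particular, $\varphi_v(\beta)\to\varphi(\beta)$,
where $\varphi$ is nonincreasing and nonnegative. Fix $\beta$ such
that $2KC\rho\sqrt{\varphi(\beta)-\inf\varphi}\leq\delta^2$. Each
term in \eqref{e:net} has a limit as $w\to\infty$, and one of these
limits is at least $1/K$. Hence there is a single point
$a\in F_\beta$ for which \eqref{e:key} holds as soon as $h(w)$ is
large enough.

Take $\beta'>\beta+B$ and set $b=u_a(\beta'-\beta)$. If $\beta'$ is
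large enough, then \eqref{e:key}, \eqref{e:mk}, and
Lemma~\ref{l:flow} give
\begin{equation}
\limsup_{v\to\infty}
\EE_v\|x_{W_{\beta'}}-u_a(h(W_{\beta'})-\beta)\|^2\leq 3\delta^2,
\end{equation}
as well as $\|u_a(t-\beta)-b\|\leq\delta$ for every
$t\in[\beta'-B,\beta']$, and
$C\rho(\|\gamma_b\|_2+\gamma_b(0))\leq\delta^2$. We apply
Proposition~\ref{p:1}\ref{p:1ii} with the point $b$ and the level
$\beta'$. Since $u_b(h(v)-\beta')=u_a(h(v)-\beta)$, we get
\begin{equation}
\limsup_{v\to\infty}\|x_v-u_a(h(v)-\beta)\|^2
\leq(\sqrt{3}+1)^2\delta^2+\delta^2\leq 9\delta^2.
\end{equation}
Consequently, all the weak sequential cluster points of all the
bounded sequences $(x_{i,n})_{n\in\NN}$ lie within $3\delta$ of the
weak limit of $u_a$, which belongs to $Z$. As $\delta$ is arbitrary,
they reduce to a single point of $Z$. By
Lemma~\ref{l:flow}\ref{l:flowi}, this proves weak convergence to a
solution. The last assertion follows from \ref{t:1i} and
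\ref{t:1ii}.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item
Compactness cannot be replaced by convergence in
Theorem~\ref{t:1}\ref{t:1i}: two identity operators that exchange
their values at every step produce periodic orbits. The proof shows
that this linear phenomenon is the only obstruction, since each orbit
is eventually within any prescribed distance of an orbit of the
linear averaging recursion in $Z$.
\item
The conclusions of Theorem~\ref{t:1}\ref{t:1i} and the weak
convergence in Theorem~\ref{t:1}\ref{t:1iii} persist if an error
$\epsilon_{i,n}$ is added at each activation, with
$\sum_n\sum_{i\in I_n}\|\epsilon_{i,n}\|<\pinf$. Indeed, suppressing
the errors from step $N$ on changes the orbit uniformly by at most
the tail of this series. The proofs apply to the modified orbit upon
enlarging the integers $N_i$, and the conclusions are stable under
uniform limits.
\item
The monotonicity of the maps $\ell_{ij}$ enters through
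Lemma~\ref{l:clock}. We do not know whether it can be dropped. The
iteration-dependent operators allowed in \cite[Theorem~3.2]{CG} are
not covered by our analysis.
\end{enumerate}
\end{remark}

Call an operator $R$ \emph{strongly convergent} if
$(R^nx)_{n\in\NN}$ converges strongly for every $x\in\HH$. Odd
averaged operators have this property \cite{BBR}. Recall also that
$R$ is demicompact if every bounded sequence $(y_n)_{n\in\NN}$ for
which $(y_n-Ry_n)_{n\in\NN}$ converges has a strong cluster point.

\begin{corollary}
\label{c:mean}
The hypothesis of Theorem~\ref{t:1}\ref{t:1i} holds if and only if
$S=\sum_{i\in I}\pi_iS_i$ is strongly convergent. This is so in each
of the following cases:
\begin{enumerate}
\item
\label{c:meani}
$S$ is odd; in particular, the operators $(T_i)_{i\in I}$ are affine.
\item
\label{c:meanii}
$Z$ has nonempty interior.
\item
\label{c:meaniii}
One of the operators $(T_i)_{i\in I}$ is demicompact.
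\end{enumerate}
\end{corollary}
\begin{proof}
The operator $S$ is averaged and fixes $0$. The instance of
Problem~\ref{prob:1} that consists of $S$ alone has the same equation
\eqref{e:ode}, and the schedule $x_{n+1}=Sx_n$ is consensual. The
equivalence thus follows from Theorem~\ref{t:1}\ref{t:1iii}.
Case~\ref{c:meani} is covered by \cite{BBR}, and case~\ref{c:meanii}
by \cite[Proposition~5.10]{BC}. In case~\ref{c:meaniii},
Lemma~\ref{l:flow} shows that $(u_a(n))_{n\in\NN}$ has a strong
cluster point, that this point lies in $Z$, and hence that it is the
strong limit of $u_a$.
\end{proof}

\section{Applications}
\label{sec:4}

Theorem~\ref{t:1} allows us to test strong convergence on whichever
consensual schedule is easiest to analyze, and to conclude for all
the others.

\subsection{Composite fixed point problems}

We first answer the question raised in the Introduction. A sequence
$(I_n)_{n\in\NN}$ of subsets of $\{1,\ldots,m\}$ is called
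\emph{admissible} if each index lies in infinitely many of them.

\begin{corollary}
\label{c:cg}
Let $(T_i)_{0\leq i\leq m}$ be averaged, let
$(\omega_i)_{1\leq i\leq m}$ be strictly positive numbers that sum to
$1$, and suppose that $T=T_0\circ\sum_{i=1}^m\omega_iT_i$ has a fixed
point. For every admissible sequence and every initialization, the
sequence $(x_n)_{n\in\NN}$ generated by \eqref{e:cg} converges weakly
to a point in $\Fix T$. Furthermore, the following are equivalent:
\begin{enumerate}
\item
\label{c:cgi}
$T$ is strongly convergent.
\item
\label{c:cgii}
For some admissible sequence, $(x_n)_{n\in\NN}$ converges strongly
from every initialization.
\item
\label{c:cgiii}
For every admissible sequence, $(x_n)_{n\in\NN}$ converges strongly
from every initialization.
\end{enumerate}
If they fail, there is a nonempty open set of initializations from
which $(x_n)_{n\in\NN}$ has no strong cluster point, whatever the
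admissible sequence.
\end{corollary}
\begin{proof}
Let $\alpha$ be the largest of the averagedness constants and use
\eqref{e:star}. Then \eqref{e:cg} is the instance of \eqref{e:alg}
without delays in which $I_n$ is activated at step $2n$ and $\{0\}$
at step $2n+1$. Let us check that this schedule is consensual. For
large $n$, the scalar recursion replaces the coordinates of
$(t_i)_{1\leq i\leq m}$ indexed by $I_n$ with $\sum_j\omega_jt_j$.
Suppose that, at some time, these $m$ numbers lie in an interval $J$.
They then remain in $J$. Let $j$ be an index whose next activation
comes last. Up to and including that activation, each new value lies
in the interval $\omega_jt_j+(1-\omega_j)J$, and by then every
coordinate has been renewed. The length of the smallest interval
containing the coordinates is thus repeatedly multiplied by at most
$1-\min_j\omega_j$, which proves consensus.

Weak convergence and the equivalence of \ref{c:cgii} and
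\ref{c:cgiii} now follow from Theorem~\ref{t:1}, as does the last
assertion. The choice $I_n=\{1,\ldots,m\}$ gives
\ref{c:cgiii}$\Rightarrow$\ref{c:cgi}$\Rightarrow$\ref{c:cgii}.
\end{proof}

\begin{remark}
Suppose that $T$ is strongly convergent and replace $T_ix_n$ in
\eqref{e:cg} by $T_ix_{\ell_i(n)}$, where $\ell_i$ is nondecreasing
and unbounded and $\ell_i(n)\leq n$. Then
Theorem~\ref{t:1}\ref{t:1i} still gives $d_{\Fix T}(x_n)\to 0$ and
the relative compactness of $\{x_n\}_{n\in\NN}$. Thus the delayed
method converges strongly whenever it converges weakly.
\end{remark}

\subsection{Common fixed points}

If the operators have a common fixed point $z$, we can take $z_i=z$
for every $i$. Equation \eqref{e:ode} then depends on $P$ only
through its stationary distribution, and we can compare different
networks.

\begin{corollary}
\label{c:cyc}
Let $(T_i)_{1\leq i\leq m}$ be averaged operators with a common fixed
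point. Then the following are equivalent:
\begin{enumerate}
\item
\label{c:cyci}
$(1/m)\sum_{i=1}^mT_i$ is strongly convergent.
\item
\label{c:cycii}
$T_m\circ\cdots\circ T_1$ is strongly convergent.
\item
\label{c:cyciii}
For every irreducible doubly stochastic matrix $P$, every consensual
schedule, and every initialization, \eqref{e:alg} converges strongly.
\end{enumerate}
In particular, \ref{c:cycii} does not depend on the order of the
factors.
\end{corollary}
\begin{proof}
The matrices in \ref{c:cyciii} have a uniform stationary
distribution. By Corollary~\ref{c:mean}, for each of them, the
hypothesis of Theorem~\ref{t:1}\ref{t:1i} is equivalent to
\ref{c:cyci}. Hence \ref{c:cyci}$\Rightarrow$\ref{c:cyciii}. Now let
$p_{i,i-1}=1$, with indices modulo $m$, and activate $1,\ldots,m$
cyclically without delays. This schedule is consensual and
$x_{m,nm}=(T_m\circ\cdots\circ T_1)^nx_{m,0}$. Thus
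\ref{c:cyciii}$\Rightarrow$\ref{c:cycii}, while
Theorem~\ref{t:1}\ref{t:1ii} gives
\ref{c:cycii}$\Rightarrow$\ref{c:cyci}.
\end{proof}

\begin{example}
Let $C_1$ and $C_2$ be any two intersecting closed convex sets for
which alternating projections fail to converge strongly from some
point, such as those of \cite{BT,Hund}. By Corollary~\ref{c:cyc},
$(\proj_{C_1}+\proj_{C_2})/2$ is not strongly convergent. A
counterexample for averaged projections was first derived from
Hundal's in \cite{BMR}. By Corollary~\ref{c:cg} with $T_0=\Id$, there
is an open set of initializations from which no choice of admissible
blocks in \eqref{e:cg}, even an adaptive one, restores strong
convergence.
\end{example}

In the opposite direction, storing past values removes the divergence
phenomenon of \cite{KP}. Here consensus is not even needed.

\begin{corollary}
Let $(V_i)_{i\in I}$ be closed vector subspaces of $\HH$ with
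intersection $V$, let $P$ be irreducible and row-stochastic, and let
$x\in\HH$. Run \eqref{e:alg} with $T_i=\proj_{V_i}$, $x_{i,0}=x$, and
an arbitrary schedule. Then $x_{i,n}\to\proj_Vx$ for every $i\in I$.
\end{corollary}
\begin{proof}
Take $z_i=0$, so that $Z=V$. Since $\proj_V\circ T_i=\proj_V$,
induction gives $\proj_Vx_{i,n}=\proj_Vx$. Hence
$\|x_{i,n}-\proj_Vx\|=d_V(x_{i,n})$, which tends to $0$ by
Corollary~\ref{c:mean}\ref{c:meani} and Theorem~\ref{t:1}\ref{t:1i}.
\end{proof}

\subsection{Forward-backward splitting}

\begin{corollary}
\label{c:fb}
Let $A_0\colon\HH\to 2^\HH$ be maximally monotone and, for
$1\leq i\leq m$, let $A_i\colon\HH\to\HH$ be $\beta_i$-cocoercive.
Let $(\omega_i)_{1\leq i\leq m}$ be as in Corollary~\ref{c:cg}, set
$A=\sum_{i=1}^m\omega_iA_i$, suppose that $A_0+A$ has a zero, and let
$0<\sigma<2\min_i\beta_i$. Run \eqref{e:cg} with
$T_0=(\Id+\sigma A_0)^{-1}$, $T_i=\Id-\sigma A_i$, and any admissible
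sequence. Then $(x_n)_{n\in\NN}$ converges strongly to a zero of
$A_0+A$ from every initialization if and only if the ordinary
forward-backward operator $T_0\circ(\Id-\sigma A)$ is strongly
convergent. This holds if $A_0$ and $A$ are odd, and also if their
graphs are affine subspaces.
\end{corollary}
\begin{proof}
The operators $T_i$ are averaged and
$T=T_0\circ(\Id-\sigma A)$ has the zeros of $A_0+A$ as its fixed
points \cite[Proposition~4.39, Corollary~23.9, and
Proposition~26.1(iv)]{BC}. Apply Corollary~\ref{c:cg}. In the two
special cases, the averaged operator $T$ is odd, or becomes linear
when the origin is moved to a fixed point.
\end{proof}

\begin{example}
Let $V$ be a closed affine subspace of $\HH$. For $1\leq i\leq m$,
let $L_i$ be a nonzero bounded linear operator from $\HH$ to a real
Hilbert space $\mathcal G_i$, and let $r_i\in\mathcal G_i$. Suppose
that $\sum_{i=1}^m\omega_i\|L_i\cdot-\,r_i\|^2$ has a minimizer over
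$V$, and let $0<\sigma<2/\max_i\|L_i\|^2$. By Corollary~\ref{c:fb},
algorithm \eqref{e:cg} with
\begin{equation}
T_0=\proj_V\quad\text{and}\quad
T_i\colon x\mapsto x-\sigma L_i^*(L_ix-r_i)
\end{equation}
converges strongly to such a minimizer for every admissible sequence.
The equations $L_ix=r_i$ may be inconsistent, and no closed range or
demicompactness assumption is made. For $V=\HH$, equal weights, and
cyclic activation, this is a linear instance of the averaged Kaczmarz
iteration of \cite{LH}.
\end{example}

\end{document}
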